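# An Ω(1/T) lower bound for first-order computation of channel capacity under simplex uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Postek and Ben-Tal gave an $\mathcal O(1/T)$ first-order method for the worst-case capacity of a discrete memoryless channel with an uncertain law. We show that this exponent is optimal in high dimension when the law is an unknown mixture of $S$ channels. Consider randomized algorithms that access these channels through $r$ exact matrix–vector products, made in $T$ rounds. For all sufficiently large $r\ge T$, no such algorithm can distinguish capacity zero from capacity $\Omega(1/T)$, in the worst case over instances whose size is a fixed power of $r$. This holds already for binary-input symmetric channels with positive transition probabilities, where the max-min problem reduces to a smooth minimization. Conversely, for $N$ inputs the entropic prox-method has error $\mathcal O(\log(NS)\log(NST)/T)$, without any positivity assumption.

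## 1 Introduction

A discrete memoryless channel with $N$ inputs and $M$ outputs is described by a row-stochastic matrix $Q$. By Shannon's theorem [1], the best rate of reliable communication over it is the maximum, over input distributions $p$, of
$$
I(p,Q)=\sum_{n,m}p_nQ_{nm}\log\frac{Q_{nm}}{(p^\top Q)_m}.
$$
The classical method for this maximization is due to Arimoto and Blahut [2, 3].

If $Q$ is only known to lie in a set, the maximum is replaced by a max-min [4]. We consider the case where this set is the convex hull of channels $W^1,\dots,W^S$:
$$
C=\max_{p\in\Delta_N}\min_{\xi\in\Delta_S}\phi(\xi,p),\qquad \phi(\xi,p)=I(p,Q(\xi)),\qquad Q(\xi)=\sum_{s=1}^S\xi_sW^s. \tag{R}
$$
The number $C$ is also the random-code capacity of the arbitrarily varying channel with these $S$ states [5]. Postek and Ben-Tal [6] applied Nemirovski's prox-method [7] to (R), and to its analogues where $\xi$ ranges over a ball or a box. They obtained error $\mathcal O(1/T)$ after $T$ iterations when all transition probabilities exceed some $\tau>0$, using Lipschitz bounds that grow like $1/\tau$.

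There are two reasons to expect a faster rate. First, bilinear games on simplices can be solved to accuracy $\epsilon$ with $\tilde{\mathcal O}(\epsilon^{-2/3})$ matrix–vector products [8], and this is the optimal exponent [9, 10]. Second, for symmetric channels the optimal $p$ is known in advance, so one may hope to minimize over $\xi$ at the accelerated rate $\mathcal O(1/T^2)$.

The lower bounds known to us do not rule out such an improvement. The closest is due to Aguirre and Ostrovskii [11], following [12]. It shows that deterministic methods have error $\Omega(1/T)$, in dimension of order $T^2$, on the class of all convex functions that are smooth relative to the entropy. That class contains $\phi(\cdot,p)$, but the hard functions of [11] are Bregman–Moreau envelopes, seen only through values and gradients. In the matrix–vector model, Diakonikolas and Kornowski [13] prove a bound of $\Omega(\epsilon^{-1}\log(1/\epsilon))$ products. It concerns deterministic algorithms and multiplicative error in nonnegative matrix games.

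Our results are the following:

- we prove an $\Omega(1/T)$ lower bound for (R) on binary-input symmetric channels. It covers randomized algorithms that make $r$ exact products in $T$ rounds, on instances of size polynomial in $r$;
- in the same model, we extend the bound to finding a worst-case channel and, for $N=4$, to finding a good input distribution;
- we show that the prox-method attains the rate $1/T$ for (R) up to logarithmic factors that involve neither $M$ nor $\tau$. Thus the optimal exponent is $1$, whereas for bilinear games it is $3/2$.

Section 2 describes the model and states the lower bound. Section 3 constructs the hard instances, and Section 4 shows that they cannot be distinguished. Section 5 gives the upper bound.

**Notation.** We write $\Delta_N$ for the probability simplex and $[L]$ for $\{1,\dots,L\}$. Relative entropy is denoted by $\mathrm{KL}$, total variation distance (with values in $[0,1]$) by $\mathrm{TV}$, and a uniform distribution by $\mathrm U$. Logarithms are natural unless a base is shown. Square roots of vectors are taken entrywise.

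## 2 The robust capacity problem in the query model

### 2.1 Access to the uncertainty set

**Definition 1.** A *forward query* submits any $\xi\in\mathbb R^S$ and receives $\sum_s\xi_sW^s$. An *adjoint query* submits any $V\in\mathbb R^{N\times M}$ and receives $(\langle V,W^s\rangle)_{s\in[S]}$. A *$(T,r)$-algorithm* knows $N,M,S$ and makes at most $r$ queries in at most $T$ rounds. The queries of a round may depend on random choices and on the answers from earlier rounds. Answers are exact, and all other computation is free.

The gradient of $\phi$ costs one query of each kind, so the method of [6] fits this model. The model also allows more. One adjoint query evaluates the support function that appears in the robust counterpart of [6]. One forward query reads an entire matrix $W^s$, or solves the nominal capacity problem for $Q(\xi)$ exactly.

### 2.2 Binary-input symmetric channels

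**Definition 2.** Let $\mathcal E$ be a finite set, and let $a^+,a^-\in\mathbb R_+^{\mathcal E}$ have total sum $1$. The *symmetric channel* $(a^+,a^-)$ has two inputs and output set $\mathcal E\times\{\pm1\}$. The output $(e,\sigma)$ has probability $a_e^{\sigma}$ under the first input and $a_e^{-\sigma}$ under the second.

Mixtures of such channels are again symmetric. The uniform input is optimal for each of them, by concavity and symmetry. By Pinsker's inequality, the capacity satisfies
$$
\sum_{e,\sigma}a^\sigma_e\log\frac{2a^\sigma_e}{a_e^++a_e^-}\ \ge\ \sum_e\frac{(a_e^+-a_e^-)^2}{2(a_e^++a_e^-)}\ \ge\ \frac12\big\|\sqrt{a^+}-\sqrt{a^-}\big\|_2^2. \tag{1}
$$
It vanishes when $a^+=a^-$.

### 2.3 The lower bound

**Theorem 1.** *There is an absolute constant $r_0$ with the following property. Let $T\ge1$, $r\ge\max\{T,r_0\}$ and $\epsilon=1/(200000\,T)$. Consider the instances of (R) such that*

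- *all $W^s$ are binary-input symmetric channels;*
- *$M,S\le r^{80}$, and all transition probabilities are at least $r^{-80}$;*
- *either $C=0$ or $C\ge\epsilon$.*

*No $(T,r)$-algorithm decides whether $C=0$ with success probability at least $2/3$ on every such instance.*

**Corollary 1.** *Let $T,r,\epsilon$ be as above. No $(T-1,r-1)$-algorithm performs any one of the following tasks with probability at least $2/3$ on all instances with $M,S\le r^{80}$:*

1. *for $N=2$, estimate $C$ with error less than $\epsilon/2$;*
2. *for $N=2$, find $\xi\in\Delta_S$ with $\max_p\phi(\xi,p)<C+\epsilon$;*
3. *for $N=4$, find $p\in\Delta_N$ with $\min_\xi\phi(\xi,p)>C-\epsilon/4$.*

**Proof.** See Appendix A.1. ∎

**Remark 1.** Taking $r=T$ excludes every guarantee of the form $\operatorname{polylog}(NMST/\tau)/T^{1+\alpha}$ with $\alpha>0$. The theorem counts rounds of queries, not arithmetic operations. High dimension is necessary, since $\min\{S,NM\}$ queries reveal the whole instance. We have not optimized the constants or the exponent $80$.

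## 3 The hard instances

### 3.1 Overview

The instances encode pointer chasing [14]: given maps $f_1,\dots,f_L$, decide whether the path $k_t=f_t(k_{t-1})$ ends in a prescribed set. We express this question as a homogeneous linear system in nonnegative variables. The variables give rise to the states of the channel, and the equations give rise to its outputs.

By (1), the violation of an equation is charged quadratically. If only consecutive steps were linked, a fractional solution could leave the path gradually, at a normalized cost of order $1/L^2$. We therefore link the steps through a weighted version of Savitch's midpoint recursion [15], which raises the cost to order $1/L$.

The system must also penalize wrong steps without allowing a query to examine many steps at once. For this we use the hidden matching problem [16, 17]. Many copies of it share a small set of equations, arranged along graphs of polynomials as in [18].

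### 3.2 A system of equations

Let $r\ge16$ and $L$ be powers of two with $2\le L\le r$. Put $q=r^5$ and $K=q^3=r^{15}$. The set of *pointers* is $\mathcal K=\mathbb F_q^3$. A pointer $k=(\kappa_1,\kappa_2,\kappa_3)$ defines the polynomial $P_k(u)=\kappa_1u+\kappa_2u^2+\kappa_3u^3$.

Fix a set $\mathcal D\subset\mathbb F_q$ of $r$ *digits* and a bijection $k\mapsto(k[1],\dots,k[15])$ from $\mathcal K$ to $\mathcal D^{15}$. Fix also a pointer $k_0$ and a set $\mathcal A\subset\mathcal K$ of size $K/2$.

**Data.** Each *stage* $t\in[L]$ has a map $f_t:\mathcal K\to\mathcal K$, and we set $k_t=f_t(k_{t-1})$. A *test* of stage $t$ is a tuple $\theta=(t,k,j,d)$ with $k\in\mathcal K$, $j\in[15]$ and $d\in\mathcal D$. It is *valid* if $f_t(k)[j]=d$. Each test carries

- a *string* $g_\theta:\mathbb F_q\to\{\pm1\}$;
- a *matching* $\pi_\theta$, consisting of $q/4$ disjoint pairs in $\mathbb F_q$.

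A pair $\{u,u'\}\in\pi_\theta$ has the *label* $g_\theta(u)g_\theta(u')$ if $\theta$ is valid, and the opposite label otherwise. The matching together with its labels is the *key* of $\theta$.

The *blocks* of $\theta$ are its $q/4$ pairs and the $q/2$ remaining singletons. A *pattern* on a block $\beta$ is a map $\omega:\beta\to\{\pm1\}$. On a pair, we require the product of its two values to equal the label.

**Variables.** All variables are nonnegative. Consider the dyadic intervals $J\subseteq[0,L]$ of length at least $1$.

- If $|J|=1$, there is a variable $\bar x_J(k,k')$ for every two pointers.
- If $|J|\ge2$, there is a variable $x_J(k,i,k')$ for every three pointers, and we write $\bar x_J(k,k')=\sum_ix_J(k,i,k')$. For $J=[0,L]$ we keep only the variables with $k=k_0$ and $k'\in\mathcal A$, and read the others as zero.
- There is a variable $z_{\theta\beta\omega}$ for every test, block and pattern. We write $z_{\theta\beta}=\sum_\omega z_{\theta\beta\omega}$.

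If $J'$ and $J''$ are the left and right halves of $J$, define
$$
y_{J'}(k,i)=\sum_{k'}x_J(k,i,k'),\qquad y_{J''}(i,k')=\sum_kx_J(k,i,k').
$$
For $\theta=(t,k,j,d)$, define the *load* $\lambda_\theta$ and the indices $e(\theta,u)$ by
$$
\lambda_\theta=\sum_{k':\,k'[j]=d}\bar x_{[t-1,t]}(k,k'),\qquad e(\theta,u)=(t,j,u,P_k(u)+d)\quad(u\in\mathbb F_q).
$$
Two distinct tests share an index only if they have the same $(t,j)$ and different pointers. In that case they share at most three, because a nonconstant polynomial of degree at most $3$ has at most three roots.

**Equations.** Each equation has a side $+1$ and a side $-1$, both linear forms with nonnegative coefficients. The first two families are
$$
\sqrt{|J|}\;y_J(k,k')=\sqrt{|J|}\;\bar x_J(k,k')\qquad\text{for all }J\ne[0,L]\text{ and all }k,k', \tag{E1}
$$
$$
\lambda_\theta/q=z_{\theta\beta}/q\qquad\text{for every test }\theta\text{ and block }\beta\text{ of }\theta. \tag{E2}
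$$
The third family has one equation for each $e\in[L]\times[15]\times\mathbb F_q^2$. Its side $\sigma$ is
$$
\frac1q\sum_{(\theta,u):\,e(\theta,u)=e}\Big(\lambda_\theta\,\mathbf 1[g_\theta(u)=\sigma]+\sum_{\omega:\,\omega(u)=-\sigma}z_{\theta\beta\omega}\Big), \tag{E3}
$$
where $\beta$ is the block of $\theta$ containing $u$.

Let $\mathcal V$ be the set of variables and $\mathcal E$ the set of equations. Their sizes do not depend on the data, and $|\mathcal V|=\mathcal O(r^{46})$, $|\mathcal E|=\mathcal O(r^{31})$. We number their elements in a way that depends only on the keys. Collecting all variables in a vector $x$, we write the system as $A^+x=A^-x$.

### 3.3 Approximate solutions

Define the *weight* and the *defect* of $x\ge0$ by
$$
w(x)=\mathbf 1^\top(A^++A^-)x,\qquad H(x)=\big\|\sqrt{A^+x}-\sqrt{A^-x}\big\|_2^2.
$$

**Proposition 1.** *If $k_L\in\mathcal A$, the system has a nonzero solution $x\ge0$. If $k_L\notin\mathcal A$, then $w(x)\le12000\,L\,H(x)$ for every $x\ge0$.*

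**Proof.** Suppose that $k_L\in\mathcal A$. For each interval, give value $1$ to the variable indexed by the true pointers at its endpoints and, if $|J|\ge2$, at its midpoint. The tests $(t,k_{t-1},j,k_t[j])$ then have load $1$. They are valid, so $g_\theta$ restricts to a pattern on each of their blocks. Give value $1$ to the corresponding variables $z_{\theta\beta\omega}$, and value $0$ to all remaining variables. All equations hold.

Now suppose that $k_L\notin\mathcal A$, and fix $x\ge0$. Split the defect as $H=H_1+H_2+H_3$ according to the three families.

We use the following observation repeatedly. Take a set of equations with total defect at most $H'$, and choose one side of each. Let $\alpha$ be the sum of the chosen sides and $\alpha'$ the sum of the other sides. The triangle inequality in $\ell_2$ gives
$$
\sqrt\alpha\le\sqrt{\alpha'}+\sqrt{H'},\qquad\text{hence}\qquad\alpha\le2\alpha'+2H'\quad\text{and}\quad\alpha\le\tfrac32\alpha'+3H'. \tag{2}
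$$

*Step 1: mass must leave the path on unit intervals.* Put $\ell^*=\log_2L$. For $0\le\ell<\ell^*$, let $H_{1,\ell}$ be the sum of $(\sqrt{y_J(k,k')}-\sqrt{\bar x_J(k,k')})^2$ over all $k,k'$ and all $J$ of length $2^\ell$. Then $H_1=\sum_\ell2^{\ell/2}H_{1,\ell}$. Since $\sum_{\ell\ge0}2^{-\ell/2}<3.5$, the Cauchy–Schwarz inequality gives
$$
\sum_\ell\sqrt{H_{1,\ell}}\le2\sqrt{H_1}.
$$
For $0\le\ell\le\ell^*$, define
$$
m_\ell=\frac{2^\ell}L\sum_{|J|=2^\ell}\sum_{k,k'}\bar x_J(k,k'),\qquad D_\ell=\sum_{J=[t,t'],\,|J|=2^\ell}\ \sum_{k'\ne k_{t'}}\bar x_J(k_t,k').
$$
Let $m=\max_\ell m_\ell$.

A triple that starts on the true path and ends off it does the same on one of the two halves of its interval. Thus $D_{\ell+1}$ is at most the sum defining $D_\ell$ with $y_J$ in place of $\bar x_J$. The same replacement turns $m_\ell$ into $m_{\ell+1}$. Applying (2) to (E1) without the factors $\sqrt{|J|}$, and using $2^\ell\le L$, we get
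$$
\sqrt{D_{\ell+1}}\le\sqrt{D_\ell}+\sqrt{H_{1,\ell}},\qquad\sqrt{m_\ell}\le\sqrt{m_{\ell+1}}+\sqrt{H_{1,\ell}}.
$$
Because $k_L\notin\mathcal A$, we have $D_{\ell^*}=m_{\ell^*}$. Hence $\sqrt m\le\sqrt{D_0}+4\sqrt{H_1}$, and
$$
m\le2D_0+32H_1. \tag{3}
$$

*Step 2: leaving the path is charged linearly.* Call a test *critical* if it is invalid and has the form $(t,k_{t-1},j,d)$. Let $\Lambda$ be the total load of the critical tests. Every $k'\ne k_t$ has a wrong digit, so $D_0\le\Lambda$.

Consider the equations $e(\theta,u)$ with $\theta$ critical and $u$ covered by $\pi_\theta$. They are distinct. In each of them, call the side $g_\theta(u)$ *heavy* and the other side *light*.

A critical test puts $\lambda_\theta/q$ on $q/2$ heavy sides. Since the test is invalid, a pattern on one of its pairs agrees with $g_\theta$ in exactly one place. The corresponding variable therefore enters one heavy side and one light side.

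Let $\Omega$ be the sum of $z_{\theta\beta}/q$ over the critical tests and their pairs. Let $F$ be the total contribution of noncritical tests to the equations under consideration. The heavy sides sum to at least $\Lambda/2+\Omega$, and the light sides sum to at most $\Omega+F$. Apply (2) to these equations, and then to the equations (E2) for the pairs of the critical tests:
$$
\Lambda/2+\Omega\le\tfrac32(\Omega+F)+3H_3,\qquad\Omega\le\Lambda/2+2H_2.
$$
Together these give
$$
\Lambda\le4H_2+12H_3+6F. \tag{4}
$$

It remains to bound $F$. For each $(t,j)$ there are $r-1$ critical tests, so a noncritical test $\theta$ enters at most $3r$ of the equations under consideration. Its contribution at a place $u\in\beta$ is $(\lambda_\theta+z_{\theta\beta})/q$. By (2), this is at most $3\lambda_\theta/q$ plus twice the defect of the equation (E2) for $(\theta,\beta)$. Blocks have at most two elements, and $\sum_\theta\lambda_\theta=15Lm_0$. Therefore
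$$
F\le\frac{135\,rL}q\,m+4H_2\le\frac m{24}+4H_2,
$$
where we used $rL/q\le r^{-3}\le16^{-3}$.

Now (4) gives $\Lambda\le28H_2+12H_3+m/4$. Substituting in (3) gives $m\le56H+m/2$, that is, $m\le112H$.

*Step 3: the total weight.* The sides of (E1) sum to
$$
L\sum_{\ell<\ell^*}2^{-\ell/2}(m_\ell+m_{\ell+1})\le7Lm.
$$
In (E2) and (E3), each load has total coefficient $7/4$, and each $z_{\theta\beta\omega}$ has total coefficient at most $3/q$. By (2), $\sum_{\theta,\beta}z_{\theta\beta}/q\le\frac32\sum_\theta\lambda_\theta+2H_2$. Hence
$$
w(x)\le7Lm+\tfrac{25}4\cdot15Lm+6H_2\le101Lm+6H\le12000\,LH.\qquad∎
$$

### 3.4 From equations to channels

Let $w_v>0$ be the coefficient of the variable $v$ in $w(x)$, and put
$$
\Sigma=(A^++A^-)\operatorname{diag}(w_v)^{-1},\qquad R=(A^+-A^-)\operatorname{diag}(w_v)^{-1}.
$$
The strings only decide on which side of (E3) a load appears. Thus the numbers $w_v$ and the matrix $\Sigma$ are determined by the keys. Set
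$$
\rho=\frac1{12000L},\qquad\gamma=\frac\rho{16},\qquad\nu=\frac{\gamma}{400|\mathcal E|^2|\mathcal V|}.
$$
Let $G\in\mathbb R^{\mathcal E\times\mathcal V}$ be a further matrix, which will be Gaussian. Call it *admissible* if $\sum_{e,v}|G_{ev}|\le100|\mathcal E||\mathcal V|$.

The states are the triples $s=(v,e,\sigma)\in\mathcal V\times\mathcal E\times\{\pm1\}$. We define $W^s=(a^+,a^-)$ by
$$
a^++a^-=(1-\gamma)\Sigma_{\cdot v}+\frac\gamma{|\mathcal E|}\mathbf 1,\qquad
a^+-a^-=(1-\gamma)(R+\nu G)_{\cdot v}+\frac{\sigma\gamma}{4|\mathcal E|}\mathbf 1_{\{e\}}. \tag{5}
$$

**Proposition 2.** *If $G$ is admissible, then (5) defines symmetric channels with transition probabilities at least $\gamma/(4|\mathcal E|)$. Their robust capacity is zero if $k_L\in\mathcal A$, and at least $1/(96000L)$ otherwise.*

**Proof.** See Appendix A.2. ∎

## 4 Proof of the lower bound

From now on, all maps $f_t$, strings $g_\theta$ and matchings $\pi_\theta$ are uniform and independent. The entries of $G$ are standard Gaussian, independent of each other and of the data.

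### 4.1 From exact products to finite messages

The perturbation $\nu G$ limits what an exact answer can reveal. This lets us pass to the following finite model.

**Definition 3.** A *protocol with word length $b$* is given all keys and makes at most $r$ requests in at most $T$ rounds. Each request is of one of two kinds.

1. For every stage, the protocol names a function of the strings of that stage with values in $\{0,1\}^{15q^2b}$. It learns the values of these functions.
2. For every stage $t$, it names an index $\iota_t\in\{0,1\}^{15q^2b}$. It learns $h_{\theta,\iota_t}(g_\theta)\in\{0,1\}^b$ for every test $\theta$ of stage $t$. The functions $h_{\theta,\iota}$ are fixed before the data are drawn.

**Lemma 1.** *For every $(T,r)$-algorithm there is a randomized protocol with word length $b=\mathcal O(\log r)$ that has the following property. For any fixed data, its output is within total variation distance $0.01$ of the output of the algorithm on (5) with Gaussian $G$.*

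**Proof.** See Appendix A.3. ∎

If $G$ is not admissible, we still run the algorithm on the matrices (5). We stop it with an arbitrary output if it is undefined or exceeds its budget.

### 4.2 Following the pointers

For a deterministic protocol, let $\Pi_i$ consist of the keys and the answers of the first $i$ rounds. The next lemma says that most values of each map stay hidden.

**Lemma 2.** *For every deterministic protocol with $b=\mathcal O(\log r)$, every stage $t$ and every round $i$,*
$$
\mathbb E\,\frac1K\sum_{k\in\mathcal K}\mathrm{TV}\big(\operatorname{law}(f_t(k)\mid\Pi_i),\mathrm U\big)\le\eta,\qquad\text{where }\eta=\mathcal O(r^{-3/2}\log r).
$$

**Proof.** See Appendix A.4. ∎

**Proof of Theorem 1.** Let $L$ be the least power of two larger than $T$, so that $L\le2T$. Increase $r$ by a factor of at most $4$, so that it is a power of two and $r\ge L$.

The instances (5) have $M=\mathcal O(r^{31})$ and $S=\mathcal O(r^{77})$. For admissible $G$, their transition probabilities are $\Omega(r^{-32})$. By Proposition 2, they then belong to the class in the theorem once $r_0$ is large.

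By Markov's inequality, $G$ is admissible with probability at least $0.99$. An algorithm that succeeds on the class would therefore decide whether $k_L\in\mathcal A$ with probability at least $0.66$. By Lemma 1, some protocol does so with probability at least $0.65$. Fixing its random choices, we may take it to be deterministic. Adding empty rounds, we may assume that it has exactly $L-1$ rounds.

For $0\le t<L$, put
$$
\Gamma_t=(\Pi_t,k_1,\dots,k_t),\qquad d_t=\mathbb E\,\mathrm{TV}\big(\operatorname{law}(k_{t+1}\mid\Gamma_t),\mathrm U\big).
$$
Given the maps and the matchings, the labels are uniform. Thus the keys are independent of the maps, and $d_0=0$.

Let $t\ge1$. A value of $\Pi_t$ fixes all requests made so far, and each part of each answer depends on the data of a single stage. The event that $\Pi_t$ takes this value is therefore a product over the stages. The same is true of $\Gamma_t$, whose additional conditions concern only stages $1,\dots,t$. So the stages remain independent under either conditioning, and
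$$
\psi(k):=\mathrm{TV}\big(\operatorname{law}(f_{t+1}(k)\mid\Pi_t),\mathrm U\big)=\mathrm{TV}\big(\operatorname{law}(f_{t+1}(k)\mid\Gamma_t),\mathrm U\big).
$$

Now condition on $\Gamma_{t-1}$, which fixes the requests of round $t$. The function $\psi$ is then determined by the answers from stage $t+1$, while $k_t$ is determined by stage $t$. The two are conditionally independent. Since $0\le\psi\le1$, Lemma 2 gives
$$
d_t=\mathbb E\,\psi(k_t)\le\mathbb E\,\frac1K\sum_k\psi(k)+d_{t-1}\le\eta+d_{t-1}.
$$
Thus $d_{L-1}\le L\eta=\mathcal O(r^{-1/2}\log r)$.

The output is a function of $\Gamma_{L-1}$, and $|\mathcal A|=K/2$. So the output is correct with probability at most $1/2+d_{L-1}$. For large $r_0$ this is less than $0.65$, a contradiction. ∎

## 5 A matching rate for the proximal algorithm

On the instances above, $1/\tau$ is a large power of $T$, so the guarantee of [6] does not match Theorem 1. A matching bound follows by measuring the smoothness of $\phi$ in the local norms of the entropy. This is an application of relative Lipschitzness [20], and truncated simplices are used in a similar way in [8, 13].

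Let $N,S\ge2$, and set
$$
\chi=\log(2NST),\qquad\mathcal Z=\Big\{(\xi,p)\in\Delta_S\times\Delta_N:\ \xi_s\ge\tfrac1{2TS},\ p_n\ge\tfrac1{2TN}\ \text{for all }s,n\Big\}.
$$
For $z=(\xi,p)\in\mathcal Z$ and $Q=Q(\xi)$, define
$$
\Theta_{ns}=\sum_mW^s_{nm}\log\frac{Q_{nm}}{(p^\top Q)_m},\qquad\Phi(z)=(\Theta^\top p,\,-\Theta\xi).
$$
Entries that vanish in every $W^s$ are omitted. Up to a constant in the second block, $\Phi$ equals $(\nabla_\xi\phi,-\nabla_p\phi)$. It is computed with one forward and one adjoint query.

Write $\operatorname{Prox}_z(g)=\arg\min_{y\in\mathcal Z}\{\langle g,y\rangle+\mathrm{KL}(y\|z)\}$, where $\mathrm{KL}$ is summed over the two blocks. The algorithm is as follows.

1. Let $z^0$ be the pair of uniform distributions.
2. For $t=1,\dots,T$, compute $y^t=\operatorname{Prox}_{z^{t-1}}\big(\Phi(z^{t-1})/(8\chi)\big)$ and $z^t=\operatorname{Prox}_{z^{t-1}}\big(\Phi(y^t)/(8\chi)\big)$.
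3. Return $(\bar\xi,\bar p)=\frac1T\sum_ty^t$.

**Theorem 2.** *For $N,S\ge2$, $T\ge1$ and arbitrary channels $W^1,\dots,W^S$, this algorithm makes $4T$ queries and satisfies*
$$
\max_{p\in\Delta_N}\phi(\bar\xi,p)-\min_{\xi\in\Delta_S}\phi(\xi,\bar p)\le\frac{9\log(NS)\log(2NST)}T.
$$

**Proof.** See Appendix A.5. ∎

**Remark 2.** The proof also shows that $\phi(\cdot,p)$ is $1$-smooth relative to the entropy. For symmetric channels, entropic mirror descent therefore has error at most $(\log S)/T$ after $T$ steps [21, 22]. On that class, Theorem 1 is sharp up to a single logarithm.

## 6 Summary

Under simplex uncertainty and in high dimension, the rate $1/T$ of [6] is optimal up to logarithmic factors among methods based on matrix–vector products. Randomization does not improve the exponent. Neither does knowing the optimal input, solving nominal problems exactly, or making a small power of the dimension many queries in each round. The positivity assumption, on the other hand, can be dropped. The exact logarithmic factor and the optimal rates for ball and box uncertainty are not determined here.

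## Appendix A. Proofs

### A.1 Corollary 1

Task 1 decides the question in Theorem 1 directly. Task 2 decides it after one more forward query, which gives the capacity of $Q(\xi)$.

For task 3, add two inputs to each symmetric channel. Under input 3, the outputs $(e,+1)$ and $(e,-1)$ have probabilities $(1-\kappa)(a_e^++a_e^-)$ and $\kappa(a_e^++a_e^-)$. Under input 4 these are exchanged. Choose $\kappa$ so that the binary symmetric channel with crossover probability $\kappa$ has capacity $\epsilon/2$. The new rows are fixed linear functions of the old ones, so each query to the new instance is simulated by one query to the old instance.

For a mixture $\xi$, let $\operatorname{cap}(\xi)$ be the capacity of the original channel. Let $o$ be the output distribution that gives mass $(a_e^++a_e^-)/2$ to each of $(e,\pm1)$. With $\mu=p_1+p_2$,
$$
\phi(\xi,p)\le\sum_np_n\mathrm{KL}(Q_n(\xi)\|o)=\mu\operatorname{cap}(\xi)+(1-\mu)\epsilon/2.
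$$
Equality holds when $p_1=p_2$ and $p_3=p_4$. So the new robust capacity is $\max\{C,\epsilon/2\}$, where $C$ is the original one. An input distribution with error less than $\epsilon/4$ has $\mu<1/2$ if $C=0$, and $\mu>1/2$ if $C\ge\epsilon$. ∎

### A.2 Proposition 2

Admissibility gives $\nu\|G_{\cdot v}\|_1\le\gamma/(4|\mathcal E|)$ for every $v$. Hence the pair $(a^+,a^-)$ in (5) equals $(1-\gamma)(A^+_{\cdot v},A^-_{\cdot v})/w_v$ plus a vector whose entries are at least $\gamma/(4|\mathcal E|)$ and sum to $\gamma$. This proves the first claim.

Suppose that $k_L\in\mathcal A$. Take a solution $x$ from Proposition 1, scaled so that $w(x)=1$. Then $\mu_v=w_vx_v$ is a distribution on $\mathcal V$ with $R\mu=0$. The vector $-(1-\gamma)\nu G\mu$ has $\ell_1$-norm at most $\gamma/(4|\mathcal E|)$. It is therefore a convex combination of the vectors $\frac{\sigma\gamma}{4|\mathcal E|}\mathbf 1_{\{e\}}$. Let $\xi$ be the product of $\mu$ and the coefficients of this combination. The channel $Q(\xi)$ has $a^+=a^-$, so $C=0$.

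Suppose that $k_L\notin\mathcal A$. Let $\xi$ be any mixture, let $\mu$ be its marginal on $\mathcal V$, and put $x_v=\mu_v/w_v$. Then $w(x)=1$, so $H(x)\ge\rho$. The pair $(a^+,a^-)$ of $Q(\xi)$ is within $\ell_1$-distance $2\gamma$ of $(A^+x,A^-x)$. Using $\|\sqrt a-\sqrt{a'}\|_2^2\le\|a-a'\|_1$, we obtain
$$
\big\|\sqrt{a^+}-\sqrt{a^-}\big\|_2\ge\sqrt\rho-2\sqrt\gamma=\sqrt\rho/2.
$$
By (1), $C\ge\rho/8=1/(96000L)$. ∎

### A.3 Lemma 1

Given the keys, (5) shows that a forward query is determined by one product $(R+\nu G)x$. Likewise, an adjoint query is determined by one product $(R+\nu G)^\top y$.

Order the queries within each round. Apply Gram–Schmidt separately to the vectors $x$ and to the vectors $y$, discarding dependent ones. This uses no answers from the current round. We may thus assume that both sequences are orthonormal.

*Fresh noise.* We use Gaussian conditioning as in [19]. Let $\mathcal X$ and $\mathcal Y$ be the spans of the earlier right and left query vectors, and let $P$ denote orthogonal projection. For fixed data, each answer reveals an orthogonal projection of $G$ that is chosen as a function of the past. By induction, $P_{\mathcal Y^\perp}GP_{\mathcal X^\perp}$ is conditionally standard Gaussian on the corresponding space of matrices.

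Let $x\perp\mathcal X$ be a new unit vector. The component $P_{\mathcal Y}(R+\nu G)x$ is known from earlier answers. The remaining component has the conditional law of $P_{\mathcal Y^\perp}(Rx+\nu\mathbf n)$, where $\mathbf n$ is a fresh standard Gaussian vector. Left queries are treated in the same way. So the algorithm can be simulated exactly, in the same rounds, from the answers $Rx+\nu\mathbf n$ and $R^\top y+\nu\mathbf n$ to unit queries.

*Rounding.* Write $R=R_0+R_1$, where $R_1$ contains the entries in the rows (E3) and the columns $\bar x_{[t-1,t]}(k,k')$. The keys determine $R_0$, so the protocol can compute products with it. The columns of $R_1$ have $\ell_1$-norm at most $1$. Put
$$
\delta=\frac\nu{100\sqrt{r(|\mathcal E|+|\mathcal V|)}},\qquad b=\big\lceil\log_2(2|\mathcal V|/\delta+1)\big\rceil=\mathcal O(\log r).
$$
Below, rounding means rounding toward zero to a multiple of $\delta$.

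For a right query, the $15q^2$ coordinates of $R_1x$ that belong to a given stage depend only on the strings of that stage. They lie in $[-|\mathcal V|,|\mathcal V|]$. Their rounded values are obtained by a request of the first kind.

For a left query, round $y$ to $\tilde y$, and let $\iota_t$ encode its coordinates in the rows (E3) of stage $t$. Define
$$
h_{\theta,\iota_t}(g)=\sum_{u\in\mathbb F_q}\tilde y_{e(\theta,u)}\,g(u).
$$
This function does not involve the keys. Its value is a multiple of $\delta$ in $[-q,q]$, so it fits in $b$ bits. The coordinate of $R_1^\top\tilde y$ at $v=\bar x_{[t-1,t]}(k,k')$ is the sum of $h_{\theta,\iota_t}(g_\theta)/(qw_v)$ over the fifteen tests $\theta=(t,k,j,k'[j])$. Thus $R_1^\top\tilde y$ is obtained by a request of the second kind.

In both cases, the protocol knows the product with $R$ to within $\delta$ in each coordinate. It adds the Gaussian noise itself. By the chain rule, the relative entropy between the two sequences of noisy answers is at most
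$$
\frac{r(|\mathcal E|+|\mathcal V|)\delta^2}{2\nu^2}=\frac1{20000}.
$$
Pinsker's inequality completes the proof. ∎

### A.4 Lemma 2

By convexity, conditioning on more information can only increase the expectation in the lemma. We may therefore fix the data of all stages other than $t$.

For each pointer $k$, let $X_k$ consist of $f_t(k)$ and the strings and matchings of the tests $(t,k,\cdot,\cdot)$. The $X_k$ are independent. Write $X=(X_k)_k$.

Let $Z$ list the kind of each request, together with its stage-$t$ answer (first kind) or its index $\iota_t$ (second kind). Pad the list to $r$ items. Then $Z$ is a function of $X$ with at most $B=r(15q^2b+1)$ bits.

For a fixed value $\zeta$ of $Z$, let $Y_k(\zeta)$ consist of the keys of the tests $\theta=(t,k,\cdot,\cdot)$ and their values $h_{\theta,\iota}(g_\theta)$ for the indices $\iota$ listed in $\zeta$. This is a function of $X_k$. Write $Y(\zeta)=(Y_k(\zeta))_k$. By induction over the requests, $(Z,Y(Z))$ determines $\Pi_i$. It suffices to prove the bound with $(Z,Y(Z))$ in place of $\Pi_i$.

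Let $\mu_k^\zeta$ be the conditional law of $f_t(k)$ given $Y_k(\zeta)$, computed under the original distribution of $X_k$ with $\zeta$ held fixed. We proceed in three steps.

*A fixed list reveals little.* Given $f_t(k)$, the parts of $Y_k(\zeta)$ that belong to different tests are independent. Each part consists of a key and at most $rb$ bits computed from the string. Changing $f_t(k)$ changes the validity of at most $30$ tests, which negates their labels.

By (7) in Appendix B, the laws of $Y_k(\zeta)$ under any two values of $f_t(k)$ are therefore within distance $30\alpha$, where $\alpha=\mathcal O((rb+\log q)/\sqrt q)$. So the joint law of $f_t(k)$ and $Y_k(\zeta)$ is within $30\alpha$ of the product of its marginals. Equivalently,
$$
\mathbb E\,\mathrm{TV}(\mu_k^\zeta,\mathrm U)\le30\alpha\qquad\text{for every fixed }\zeta.
$$

*The actual list is nearly independent of most $X_k$.* By independence, the mutual informations between $Z$ and the individual $X_k$ sum to at most the entropy of $Z$, hence to at most $B$. The quantity $\mathrm{TV}(\mu_k^Z,\mathrm U)$ is a function of $(Z,X_k)$ with values in $[0,1]$. Compare the law of $(Z,X_k)$ with the product of its marginals. Pinsker's and Jensen's inequalities give
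$$
\frac1K\sum_k\mathbb E\,\mathrm{TV}(\mu_k^Z,\mathrm U)\le30\alpha+\sqrt{B/(2K)}.
$$

*Conditioning on the list changes little.* We have
$$
\mathrm{KL}\big(\operatorname{law}(X\mid Z=\zeta)\,\|\,\operatorname{law}(X)\big)=-\log\Pr(Z=\zeta).
$$
Under the original distribution, the law of $f_t$ given $Y(\zeta)$ is the product $\bigotimes_k\mu_k^\zeta$. Apply data processing to the map $X\mapsto(f_t,Y(\zeta))$, use the chain rule, and average over $\zeta$. This gives
$$
\mathbb E\,\mathrm{KL}\Big(\operatorname{law}(f_t\mid Z,Y(Z))\,\Big\|\,\bigotimes_k\mu_k^Z\Big)\le B.
$$
The relative entropy with respect to a product law is at least the sum of the relative entropies of the marginals. Hence
$$
\frac1K\sum_k\mathbb E\,\mathrm{TV}\big(\operatorname{law}(f_t(k)\mid Z,Y(Z)),\mu_k^Z\big)\le\sqrt{B/(2K)}.
$$

By the triangle inequality, the lemma holds with $\eta=30\alpha+\sqrt{2B/K}$. Since $q=r^5$ and $K=r^{15}$, we have $\alpha=\mathcal O(r^{-3/2}\log r)$ and $B/K=\mathcal O(r^{-4}\log r)$. ∎

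### A.5 Theorem 2

Fix $z=(\xi,p)\in\mathcal Z$, and write $Q=Q(\xi)$ and $o=p^\top Q$. The inequalities $Q_{nm}\ge\xi_sW^s_{nm}$, $\mathrm{KL}(W^s_n\|o)\ge0$ and $o_m\ge p_nQ_{nm}$ give
$$
\log\xi_s\le\Theta_{ns}\le\log(1/p_n).
$$
Thus $|\Theta_{ns}|\le\chi$ and $\|\Phi(z)\|_\infty\le\chi$.

For a positive vector $a$, write $\|h\|_a^2=\sum_ih_i^2/a_i$. Let $\dot\xi$ and $\dot p$ be directions whose coordinates sum to zero, and put $\dot Q=\sum_s\dot\xi_sW^s$. Differentiation gives
$$
\begin{aligned}
\nabla^2_{\xi\xi}\phi[\dot\xi,\dot\xi]&=\sum_{n,m}p_n\frac{\dot Q_{nm}^2}{Q_{nm}}-\|p^\top\dot Q\|_o^2,\\
\nabla^2_{pp}\phi[\dot p,\dot p]&=-\|\dot p^\top Q\|_o^2,\\
\nabla^2_{p\xi}\phi[\dot p,\dot\xi]&=\dot p^\top\Theta\dot\xi-\sum_m\frac{(\dot p^\top Q)_m(p^\top\dot Q)_m}{o_m}.
\end{aligned}
$$
By the Cauchy–Schwarz inequality,
$$
\|p^\top\dot Q\|_o^2\le\sum_{n,m}p_n\frac{\dot Q_{nm}^2}{Q_{nm}}\le\|\dot\xi\|_\xi^2,\qquad\|\dot p^\top Q\|_o\le\|\dot p\|_p,\qquad|\dot p^\top\Theta\dot\xi|\le\chi\|\dot p\|_p\|\dot\xi\|_\xi.
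$$
So the diagonal blocks of the Hessian have local norm at most $1$, and the mixed blocks have local norm at most $\chi+1$. Since $\chi>2$, all tangent directions $h,h'$ satisfy
$$
|\langle\Phi'(z)h,h'\rangle|\le2\chi\|h\|_z\|h'\|_z. \tag{6}
$$

Next, let $\|g\|_\infty\le1/8$. In each block, the coordinates of $\operatorname{Prox}_z(g)$ are $\max\{c,\kappa z_ie^{-g_i}\}$, where $c$ is the lower bound defining $\mathcal Z$ and $\kappa$ is a normalizing factor. Their sum is at most $1$ at $\kappa=e^{-1/8}$ and at least $1$ at $\kappa=e^{1/8}$. Hence a proximal step changes each coordinate by a factor between $e^{-1/4}$ and $e^{1/4}$.

Consider one iteration, and write $z=z^{t-1}$, $y=y^t$, $z'=z^t$ and $E=\|y-z\|_z^2+\|y-z'\|_z^2$. On the convex hull of these three points, squared local norms are within a factor $e^{1/4}$ of $\|\cdot\|_z^2$. By (6) and Taylor's formula,
$$
\frac{\langle\Phi(y)-\Phi(z),y-z'\rangle}{8\chi}\le\frac{e^{1/4}}8E\le\frac{e^{-1/4}}2E\le\mathrm{KL}(y\|z)+\mathrm{KL}(z'\|y).
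$$
For every $u\in\mathcal Z$, the optimality conditions of the two proximal steps give
$$
\begin{aligned}
\langle\Phi(z),y-z'\rangle/(8\chi)&\le\mathrm{KL}(z'\|z)-\mathrm{KL}(z'\|y)-\mathrm{KL}(y\|z),\\
\langle\Phi(y),z'-u\rangle/(8\chi)&\le\mathrm{KL}(u\|z)-\mathrm{KL}(u\|z')-\mathrm{KL}(z'\|z).
\end{aligned}
$$
Adding the three inequalities yields
$$
\langle\Phi(y),y-u\rangle\le8\chi\big(\mathrm{KL}(u\|z)-\mathrm{KL}(u\|z')\big).
$$
Sum over $t$, and use that $\phi$ is convex–concave. The duality gap of $(\bar\xi,\bar p)$ over $\mathcal Z$ is then at most $8\chi\log(NS)/T$.

Finally, mixing any $\xi$ or $p$ with the uniform distribution, with weight $1/(2T)$ on the latter, puts it in the truncated simplex. We have $0\le\phi\le\log N$. By convexity, mixing $\xi$ raises $\phi$ by at most $(\log N)/(2T)$. By concavity, mixing $p$ lowers it by at most the same amount. The gap over the full simplices is therefore at most
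$$
\frac{8\chi\log(NS)+\log N}T\le\frac{9\chi\log(NS)}T.\qquad∎
$$

## Appendix B. The hidden matching theorem of [17]

Let $q$ be divisible by $4$. For $g\in\{\pm1\}^q$ and a matching $\pi$ with $q/4$ pairs, let $\pi(g)$ be the vector of the products $g(u)g(u')$ over these pairs. The following is Theorem 1 in the arXiv version of [17], specialized to matchings of this size.

**Theorem 3.** *There is an absolute constant $c_0$ with the following property. Let $m\ge1$, and let $g$ be uniform on a subset of $\{\pm1\}^q$ of size at least $2^{q-m}$. Then, for a uniformly random matching $\pi$ independent of $g$,*
$$
\mathbb E_\pi\,\mathrm{TV}\big(\operatorname{law}(\pi(g)\mid\pi),\mathrm U\big)\le\frac{c_0m}{\sqrt q}.
$$

We use it in the following form. Let $g$ be uniform on the whole cube, and let $h$ be a fixed function with at most $2^m$ values. The fibers of $h$ with fewer than $2^{q-m}/q$ points have total probability at most $1/q$. On every other fiber, Theorem 3 applies with $m+\log_2q$ in place of $m$. The uniform law is invariant under negation, so
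$$
\mathrm{TV}\Big(\operatorname{law}\big(h(g),\pi,\pi(g)\big),\ \operatorname{law}\big(h(g),\pi,-\pi(g)\big)\Big)\le\frac1q+\frac{2c_0(m+\log_2q)}{\sqrt q}. \tag{7}
$$
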